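# Reconstruction of training samples from minimizers of loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sannai showed that the nonsmooth points of the loss function of a ReLU network determine the training inputs up to scale. This paper shows that least-squares training itself supplies such a point, and that one point can suffice, however large the training set is. In noisy teacher–student regression with a network of any depth, we prove a lower bound on the number of training samples that lie exactly on the activation boundaries of the minimizer. The bound does not decay with the sample size. For one hidden layer it holds from a polynomial sample size on, and for wide teachers it gives $(1-o(1))N$ samples, where $N$ is the number of weights. If the inputs are finely quantized integer records normalized to a fixed length, all of these samples can be reconstructed exactly from the trained weights alone, with polynomially many real arithmetic operations and no false outputs.

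## 1 Introduction

Neural networks are often trained on private records and then released. A network large enough to fit its training set may leak it. In the opposite regime, where samples greatly outnumber weights, it is natural to expect that individual records are averaged away. We show that this expectation fails for ReLU networks.

Our starting point is the work of Sannai [17]. The loss function of a ReLU network is creased along hypersurfaces, and their defining equations, the *virtual polynomials*, contain the training inputs as coefficients. The attack in [17] needs the whole loss function, or $N+1$ nearby nonsmooth points for a single sample. An attacker usually sees only one point, the trained weights.

A one-dimensional example shows why this point is special. For $c>0$, consider
$$g(a)=\frac M2(a-t)^2+c\max(0,a-x).$$
The first term stands for $M$ samples, and the second for one further sample $x$. The minimizer equals $x$ whenever $x\le t\le x+c/M$. Thus one crease catches the minimizer with probability of order $1/M$. Since the number of creases is also of order $M$, the effect need not vanish as $M$ grows.

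In an actual network, about half of the creases are concave, and the minimizer can jump over the convex ones. The first key point of this paper is an insertion inequality that holds in spite of such jumps (Theorem 2.4). It forces many samples onto the activation boundaries of the minimizer (Theorems 2.5 and 2.7). The second key point is algebraic: the rational quadratic equations satisfied by the weights of one node determine the individual samples on its boundary (Theorem 2.8). This gives a reconstruction algorithm (Section 2.5).

### 1.1 Related work

**Leakage problem:** Haim et al. [7] reconstructed samples from trained weights experimentally. Guarantees are known for max-margin ReLU networks with univariate inputs [19], for polynomial activations [18], and for random feature models [10, 21]. These works concern models that can fit their training set. In our results the network is fixed and the training set is arbitrarily large. Refael et al. [16] showed that reconstruction can fail without prior knowledge of the data. Our algorithm knows only the format in which inputs are stored. Activation boundaries are also used in gradient inversion [4], where the attacker chooses the weights and observes gradients.

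**Loss surfaces:** Hudson [9] observed that a fitted break point may coincide with a data point. Laurent and von Brecht [11] proved that non-flat local minima of ReLU networks with the hinge loss are nonsmooth. Their argument uses multilinearity, which the square loss lacks. For the square loss, Yun, Sra and Jadbabaie [22, Table 1] found many samples on activation boundaries numerically, for example about 620 incidences in a network with about 1000 weights. To our knowledge, no lower bound of this order had been proved for the least-squares estimator. Adding one sample is the idea of the cavity method [14]. Setting aside the samples near a break point goes back to Feder [5]. The linear dependence between virtual polynomials that we use is a form of the path parametrization [20].

**Algebraic methods:** Integer relations have been used to recover hidden vectors in cryptanalysis [15, 3] and coefficients in regression [23]. In particular, Coron and Gini [3] separate hidden binary vectors by means of quadratic equations. We use the integer relation algorithm of [8] and simultaneous diagonalization [13].

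### 1.2 Contribution

We state the main theorem for one hidden layer. Let $d\ge4$, $N=m(d+1)$, and
$$F_w(x)=\sum_{j=1}^m a_j\,(w_j\cdot x+b_j)_+,\qquad w=(w_j,b_j)_{j\le m}\in\mathbb R^N .$$
The signs $a_j=\pm1$ are fixed. The sizes of the output weights are absorbed into $(w_j,b_j)$.

A *record* $v\in\mathbb Z^d$ is obtained by rounding the coordinates of $q\xi$, where $\xi\sim\mathcal N(0,I_d)$ and $q$ is a large integer. Its input and label are
$$x=\sqrt d\,v/|v|,\qquad y=F_{w^*}(x)+\sigma\varepsilon,$$
with independent $\varepsilon\sim\mathcal N(0,1)$. If $v=0$, take any fixed input. For $M$ independent samples, the loss function is
$$E(w)=\frac12\sum_{i=1}^M\bigl(F_w(x_i)-y_i\bigr)^2 .$$

We assume that the teacher's vectors $w_j^*$ are nonzero and pairwise non-parallel, and that $|b_j^*|\le|w_j^*|/2$. Let $H=\mathbb E[\nabla_wF\,\nabla_wF^\top]$ at $w^*$, with $x$ uniform on the sphere of radius $\sqrt d$. Choose $\kappa\in(0,1]$ such that:

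- $\sigma$ and all $|w_j^*|$ lie in $[\kappa,1/\kappa]$;
- the sine of the angle between any two of the $w_j^*$ is at least $\kappa$;
- $H\succeq\kappa I$.

Such a $\kappa$ always exists (Proposition 2.2). The *trained weights* $\hat w$ minimize $E$ on the closed ball $U$ of radius $(\kappa/N)^{40}$ about $w^*$. In particular, a global minimizer that has learned the teacher to this accuracy is such a $\hat w$.

An *operation* is an exact addition, subtraction, multiplication, division, comparison or rounding of real numbers.

**Theorem 1.1 (Reconstruction theorem).** *There are absolute constants $C,c>0$ and a deterministic algorithm with the following property. Let $M\ge2$, $q\ge M^{CN^3}$ and $s\ge0$. With probability at least*
$$1-m\,e^{-2s^2/(d+1)}-(N/\kappa)^CM^{-c},$$
*the minimizer $\hat w$ is unique, and the algorithm, given only $\hat w$ and $q$, stops after $\mathrm{poly}(N,\log q)$ operations. Every output is exactly a training input, and the number of distinct outputs is at least*
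$$\sum_{j=1}^m\Bigl(\frac{\sigma}{\sigma+20|w_j^*|}\,(d+1)-1-s\Bigr).$$

This number does not depend on $M$. For example, take $\sigma=1$, $|w_j^*|=m^{-1/2}$ and $s=\sqrt{(d+1)\log m}$. If $m\to\infty$ and $\log m=o(d)$, the algorithm recovers $(1-o(1))N$ samples. This is asymptotically one whole training input per weight.

For generic teachers, the restriction to $U$ disappears as $M$ grows.

**Proposition 1.2.** *Suppose that no nonempty subsum of the vectors $a_j(w_j^*,b_j^*)$ vanishes. Fix a compact set containing $U$, and let $M,q\to\infty$. With probability tending to one, every global minimizer of $E$ on this set is, after permuting nodes, a minimizer on $U$.*

## 2 Mathematical results

In Sections 2.1–2.3, the network has any depth, biases, and a scalar output. Some parameters may be frozen at the teacher's values, for example to remove the rescaling symmetry. The others form $w\in\mathbb R^N$. The inputs have a positive continuous density on $\mathbb X$, which is a sphere or a closed ball in $\mathbb R^d$, $d\ge3$. Labels and loss are as above.

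### 2.1 Virtual polynomials

Let $z_\nu(w,x)$ be the pre-activation of a hidden node $\nu$. For a set $P$ of hidden nodes, replace the ReLU by the identity on $P$ and by zero elsewhere. The pre-activation of $\nu$ and the output then become polynomials $u_{\nu,P}(w,x)$ and $F_P(w,x)$, which are affine in $x$. Following [17], we call them virtual polynomials. Switching one node gives
$$F_{P\cup\{\nu\}}-F_{P\setminus\{\nu\}}=h_{\nu,P}(w)\,u_{\nu,P}(w,x),\tag{1}$$
where $h_{\nu,P}$ is the sum of the weight products along the active paths from $\nu$ to the output.

Put $P(w,x)=\{\nu:z_\nu(w,x)>0\}$. Let $f_x=F_{P(w^*,x)}(\cdot,x)\in\mathbb R[w]$, and let $H=\mathbb E[\nabla f_x(w^*)\nabla f_x(w^*)^\top]$.

**Definition 2.1.** Let $\Lambda$ be at least $2$, $N$, $\sigma$, $1/\sigma$ and the number of hidden nodes. Put $U_0=\{|w-w^*|\le1/\Lambda\}$ and $\mathcal P=\{P(w,x):w\in U_0,\ x\in\mathbb X\}$. The teacher is *$\Lambda$-regular* if the following hold.

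- **(R1)** On $U_0\times\mathbb X$, all $u_{\nu,P}$, $h_{\nu,P}$, $F_P$ and their $w$-derivatives up to order three have norm at most $\Lambda$.
- **(R2)** For $w\in U_0$, zero is a regular value of each $u_{\nu,P}(w,\cdot)$ on $\mathbb X$. Moreover, for $\nu\ne\nu'$ and $\eta,\eta'>0$,
$$\mathbb P(|z_\nu(w,x)|\le\eta)\le\Lambda\eta,\qquad \mathbb P(|z_\nu(w,x)|\le\eta,\ |z_{\nu'}(w,x)|\le\eta')\le\Lambda\eta\eta'.$$
- **(R3)** $H\succeq I/\Lambda$.
- **(R4)** For every linear functional $\lambda$ on $\mathbb R[w]$, every $P\in\mathcal P$ and every $x_0\in\mathbb X$, we have $\lambda(F_P(\cdot,x_0))^2\le\Lambda\,\mathbb E\,\lambda(f_x)^2$.

For such a teacher, $\hat w$ denotes a measurably chosen minimizer of $E$ on $U=\{|w-w^*|\le\Lambda^{-10}\}$.

**Proposition 2.2.**

*(a) Fix the teacher's parameters other than its hidden biases. For almost all hidden biases, $H\succ0$ implies that the teacher is $\Lambda$-regular for some $\Lambda$.*

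*(b) For the teacher of Section 1.2, the number $\kappa$ exists. With inputs uniform on the sphere of radius $\sqrt d$, this teacher is $(N/\kappa)^4$-regular.*

The condition $H\succ0$ is satisfiable at every depth. If all input and hidden widths are at least two, the maximal rank of the Jacobian on finite input sets is the number of parameters minus the number of hidden nodes [6]. Hence, after removing rescalings, $H\succ0$ on a nonempty open set of teachers when $\mathbb X$ is a large ball.

### 2.2 Insertion inequality

**Definition 2.3.** The $i$-th sample is *pinned at $\nu$* if $z_\nu(\hat w,x_i)=0$. Its *normal* is $\nabla_wu_{\nu,P(\hat w,x_i)}(\hat w,x_i)$. We write $T$ for the orthogonal complement of all these normals.

Consider the hypersurface in the interior of the manifold $\mathbb X$ on which $z_\nu(w,\cdot)$ vanishes and no other pre-activation does. Let $\mu_{\nu,w}$ be its surface measure, multiplied by the input density and divided by $|\nabla_xz_\nu|$. Here the gradient is taken along $\mathbb X$. With $n=\nabla_wz_\nu$ and $h=h_{\nu,P(w,x)}(w)$, put
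$$B_\nu(w)=\frac{\sigma}{\sqrt{2\pi}}\int|h|\,nn^\top\,d\mu_{\nu,w}.$$

Let $\Pi$ be the orthogonal projection onto $H^{1/2}T$, and put $G_T=H^{-1/2}\Pi H^{-1/2}$. For $T\ne0$, we have
$$n^\top G_Tn=\max_{0\ne e\in T}\frac{(n\cdot e)^2}{e^\top He}.$$

**Theorem 2.4 (Insertion inequality).** *Let the teacher be $\Lambda$-regular, and let $\mathcal S$ be a set of hidden nodes. Let $K$ be the number of pinned pairs $(i,\nu)$ with $\nu\in\mathcal S$, and put $R=\sum_{\nu\in\mathcal S}\operatorname{tr}(B_\nu(\hat w)G_T)$. Then, for $0\le k<N$,*
$$\mathbb E_M\bigl[R\,\mathbf 1\{K\le k\}\bigr]\le(k+1)\,\mathbb P_{M+1}(K\le k+1)+\Lambda^CM^{-c}.$$
*The subscripts are sample sizes, and $C,c>0$ are absolute constants.*

When few samples are pinned, $T$ is large, and so is $R$. The inequality says that such a state is unlikely.

### 2.3 Structure theorems for the minimizer

**Theorem 2.5 (Any depth).** *Let the teacher be regular, and put $B=\sum_\nu B_\nu(w^*)$. Let $\beta_1\ge\dots\ge\beta_N$ be the eigenvalues of $H^{-1}B$, and let $K$ be the number of distinct pinned samples. If $\beta_\ell>0$ and $s\ge0$, then*
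$$\limsup_{M\to\infty}\mathbb P\Bigl(K\le\frac{\beta_\ell}{1+\beta_\ell}(\ell+1)-1-s\Bigr)\le e^{-2s^2/(\ell+1)},\qquad \limsup_{M\to\infty}\mathbb P(K<\ell)\le\frac\ell{\beta_\ell}.$$
*Moreover, $\mathbb P(K\le N)\to1$.*

The $\beta_\ell$ are proportional to $\sigma$. Hence, for large $M$, at least $\operatorname{rank}B$ samples are pinned with probability $1-O(1/\sigma)$. Each first-layer node with free incoming parameters and $B_\nu(w^*)\ne0$ already contributes $d$ to this rank.

Membership of the pinned samples can be detected at finite precision.

**Corollary 2.6.** *Suppose that released weights $w\in U_0$ satisfy $|w-\hat w|\le\eta$. The test $\min_\nu|z_\nu(w,x)|\le\Lambda\eta$ accepts every pinned training input. It accepts an independent input with probability at most $\Lambda^3\eta$.*

For one hidden layer, we have a finite-sample bound at every node.

**Theorem 2.7 (One hidden layer).** *Take the teacher of Section 1.2, with inputs uniform on the sphere of radius $\sqrt d$. With the probability stated in Theorem 1.1, the minimizer $\hat w$ is unique and interior to $U$, no sample is pinned at two nodes, and each node $j$ has more than*
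$$\frac{\sigma}{\sigma+20|w_j^*|}(d+1)-1-s$$
*pinned samples.*

### 2.4 Quadratic relations

A node with weights $(w,b)\in\mathbb R^{d+1}$ pins the record $v$ exactly when $\sqrt d\,w\cdot v+b|v|=0$. Squaring gives an equation with integer coefficients. For a symmetric matrix $Q$, put
$$\Phi_Q(w,b)=d\,w^\top Qw-b^2\operatorname{tr}Q .$$

**Theorem 2.8 (Quadratic relation theorem).** *Let $v_1,\dots,v_k\in\mathbb Z^d$ be linearly independent. Suppose that no product of two or four of the $|v_i|^2$, with distinct indices, is a square. Let*
$$L=\{(w,b):\sqrt d\,w\cdot v_i+b|v_i|=0\text{ for all }i\}.$$
*For a rational symmetric $Q$, the form $\Phi_Q$ vanishes on $L$ if and only if $Q\in\operatorname{span}_{\mathbb Q}\{v_iv_i^\top\}$.*

### 2.5 An algorithm to reconstruct training samples

We use the following result of [8]. Given $a\in\mathbb R^n$ and positive integers $k,A$, an algorithm with $\mathrm{poly}(n,A)$ operations either finds $k$ linearly independent integer vectors orthogonal to $a$, or certifies that there are no $k$ such vectors of norm less than $2^A$.

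For each node $j$, do the following.

1. Regard $\Phi_Q(\hat w_j,\hat b_j)=0$ as a linear equation in the integers $Q_{ab}$, $a\le b$. Apply [8] with $A=\lceil3\log_2q\rceil$ and $k=1,\dots,d$. Keep the largest family $Q_1,\dots,Q_k$ found, and put it in reduced echelon form. If there is none, go to the next node.
2. Put $Q(t)=\sum_lt^{l-1}Q_l$. Find $t_0,t_1\in\{1,\dots,k^3\}$ such that $Q(t_0)$ has rank $k$ and $Q(t_1)Q(t_0)^+$ has $k$ distinct eigenvalues on the range of $Q(t_0)$. Here $^+$ denotes the pseudoinverse.
3. Compute a rational eigenvector $v$ in this range for each eigenvalue. Choose its sign so that $\hat b_j\,(\hat w_j\cdot v)<0$. Output the input $\sqrt d\,v/|v|$, represented by $v$.

## 3 Sketch of proofs

This section explains the ideas. Complete proofs are in the appendix.

### 3.1 Proof of Theorems 2.4, 2.5 and 2.7

Take a training set with minimizer $\hat w$. Add a sample that lies on an activation boundary of $\hat w$ and whose crease is convex. Up to a constant, its loss lies above a linear combination of the two adjacent virtual polynomials and touches that combination at $\hat w$.

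The same combination can be produced by slightly changing the other labels. We therefore cancel it exactly. The new training set has the same minimizer and one more pinned sample. Since the comparison holds on a whole ball, other local minima do not matter. The Jacobian of this construction gives the factor $R/M$, and exchangeability of the samples gives the factor $(k+1)/(M+1)$. Iterating in $k$ proves the structure theorems.

### 3.2 Proof of Theorem 1.1

The conclusion of Theorem 2.7 is a semi-algebraic condition, so it survives fine rounding with high probability. Given the inputs, the label noise makes $\hat w$ generic in the subspace cut out by the pinned samples. Hence the only rational relations $\Phi_Q=0$ are those of Theorem 2.8. Their span determines the records up to scale, and the normalization and the bias remove this ambiguity.

## 4 Conclusion

We proved that the least-squares minimizer of a ReLU network lies on many of the hypersurfaces defined by its training samples, at every sufficiently large sample size. For one hidden layer, these samples can be read off from the weights. A large training set therefore does not by itself protect its members.

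The results have limits. They assume a teacher with Gaussian label noise, and they concern the exact minimizer rather than the output of a particular optimizer. Reconstruction is proved for one hidden layer, exact real arithmetic, and records with $\Omega(N^3\log M)$ bits per coordinate. At greater depth and at finite precision, we proved only membership detection. The experiments in [22] suggest that gradient methods also pin many samples, and it would be valuable to prove this.

## Appendix

### A.1 Proof of Proposition 2.2

**(a)** Fix $P$ and a set $I$ of hidden nodes. The derivative of $(u_{\nu,P})_{\nu\in I}$ with respect to the biases of $I$ is unitriangular. By parametric transversality, for almost all biases, zero is a regular value of $x\mapsto(u_{\nu,P}(w^*,x))_{\nu\in I}$. This holds both on $\mathbb R^d$ and on the sphere, which is $\mathbb X$ or $\partial\mathbb X$. Choose biases with this property for all $P$ and $I$.

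By compactness, for $w$ near $w^*$ these maps are uniformly submersive at the points of $\mathbb X$ where their values are near zero. They therefore have uniformly bounded densities near zero. The cases $|I|=1,2$ give (R2) for large $\Lambda$. Conditions (R1) and (R3) are immediate.

Suppose that $P\in\mathcal P$ for arbitrarily large $\Lambda$. Passing to a limit, we find $x\in\mathbb X$ with $u_{\nu,P}(w^*,x)\ge0$ for $\nu\in P$ and $u_{\nu,P}(w^*,x)\le0$ otherwise. By the regular value property, we can move $x$ within $\mathbb X$ to make all these inequalities strict. Thus $P=P(w^*,\cdot)$ on a nonempty open set $O\subset\mathbb X$.

The function $x\mapsto\lambda(F_P(\cdot,x))$ is affine. On affine functions, the supremum norm on $\mathbb X$ and the $L^2(O)$ norm are equivalent. This gives (R4).

**(b)** Put $\bar x=(x,1)$. If $e^\top He=0$, then $\sum_ja_j\mathbf 1\{z_j(w^*,x)>0\}\,e_j\cdot\bar x=0$ almost everywhere on the sphere. Take a point where only $z_j$ vanishes. On each side of the boundary, the sum is an affine function vanishing on an open part of the sphere, so it is the zero function. Subtracting the two gives $e_j=0$. Hence $H\succ0$, and $\kappa$ exists.

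Let $\Lambda=(N/\kappa)^4$, and note that $N\ge5$. On $U_0$, we have
$$\tfrac34|w_j^*|\le|w_j|\le\tfrac54|w_j^*|,\qquad|b_j|\le|w_j|,\tag{2}$$
and the sines of the angles are at least $\kappa/2$. The virtual polynomials are linear in $w$, and $|h_{\nu,P}|=1$. Conditions (R1) and (R3) follow directly.

By (2), each hyperplane $z_j=0$ meets the sphere transversally. For $d\ge4$, any one or two orthonormal coordinates of $x$ have density at most one. Thus $z_j$ has density at most $2/\kappa$, and $(z_j,z_{j'})$ has density at most $4/\kappa^3$. This gives (R2).

On linear forms, $\lambda$ is evaluation at some vector $e$. We have $\lambda(F_P(\cdot,x))^2\le N|e|^2$ and $\mathbb E\lambda(f_x)^2=e^\top He\ge\kappa|e|^2$. This gives (R4). ∎

### A.2 A localization lemma

We write $X\lesssim Y$ if $X\le\Lambda^CY$ for an absolute constant $C$. A quantity is *small* if it is $\lesssim M^{-c}$ for an absolute $c>0$. An event is *likely* if its complement has small probability.

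By (R2) and the coarea formula, for $w\in U_0$ and $\nu'\neq\nu$,
$$\mu_{\nu,w}(\mathbb X)\le\Lambda,\qquad\mu_{\nu,w}\{|z_{\nu'}(w,\cdot)|<\eta\}\le\Lambda\eta.\tag{3}$$
In particular, $R\lesssim1$. We may therefore assume that $M$ exceeds any fixed power of $\Lambda$.

Each $z_\nu(\cdot,x)$, and the output, is $\Lambda$-Lipschitz on $U_0$. Call $x$ *$t$-far* if $|z_\nu(w^*,x)|>\Lambda t$ for all $\nu$. For such $x$ and $t\le1/\Lambda$, we have $F_w(x)=f_x(w)$ whenever $|w-w^*|\le t$. An input fails to be $t$-far with probability at most $\Lambda^3t$.

Put $\delta=M^{-2/5}$ and $V=\{|w-w^*|\le\delta\}$. *Far* means $\delta$-far, and *near* means not far.

**Lemma A.1.** *For sample size $M$ or $M+1$, the following are likely.*

*(a) The map $w\mapsto(F_w(x_i))_i$ is injective on $U$. The minimizer $\hat w$ is unique and interior to $V$.*

*(b) No sample is pinned at two nodes, and the normals of the pinned samples are linearly independent.*

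*(c) Each $e\in T$ is the velocity of a smooth curve $\gamma$ with $\gamma(0)=\hat w$, along which $E$ is smooth and*
$$(E\circ\gamma)''(0)\le(1+M^{-1/4})\,M\,e^\top He .$$

*(d) For $P\in\mathcal P$ and $x\in\mathbb X$, there is a vector $\tau_P(x)$, affine in $x$ and independent of the labels, such that*
$$\sum_i\tau_P(x)_iF_w(x_i)=F_P(w,x)\quad(w\in V),\qquad|\tau_P(x)|^2\lesssim M^{-1},\qquad|\tau_P(x)\cdot\varepsilon|\lesssim M^{-1/4}.$$

**Proof of (a).** Put $\rho=\Lambda^{-10}$. Inputs that are not $\rho$-far contribute at most $\Lambda^5\rho$ in norm to $H$. By Chebyshev's inequality, it is likely that the sum of $\nabla f_{x_i}(w^*)\nabla f_{x_i}(w^*)^\top$ over the $\rho$-far samples is at least $MI/(2\Lambda)$. These gradients move by at most $\Lambda\rho$ on $U$. Hence
$$\sum_i\bigl(F_w(x_i)-F_{w'}(x_i)\bigr)^2\ge\frac M{4\Lambda}|w-w'|^2\qquad(w,w'\in U).\tag{4}$$
This proves injectivity. Almost every point of Euclidean space has a unique nearest point in a given compact set, so $\hat w$ is then almost surely unique.

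For any $n$ fixed inputs, the Sudakov–Fernique inequality, applied against a linear Gaussian process, gives
$$\mathbb E\sup_{w\in U,\ |w-w^*|\le t}\Bigl|\sum_{i\le n}\varepsilon_i\bigl(F_w(x_i)-F_{w^*}(x_i)\bigr)\Bigr|\le2\Lambda t\sqrt{nN}.\tag{5}$$
By (4), (5) and Markov's inequality, the probability that $E(w)\le E(w^*)$ for some $w\in U$ with $t/2\le|w-w^*|\le t$ is $\lesssim1/(t\sqrt M)$. The sum over $t=2\delta,4\delta,\dots$ is $\lesssim M^{-1/10}$. This proves (a).

**A Hessian estimate.** The Markov and Chebyshev inequalities and the Gaussian tail bound show that the following are likely:

- there are at most $M^{13/20}$ near samples;
- $\max_i|\varepsilon_i|\le\log M$;
- $\bigl\|\sum_i(\nabla f_{x_i}\nabla f_{x_i}^\top-\sigma\varepsilon_i\nabla^2f_{x_i})(w^*)-MH\bigr\|\le M^{3/5}$.

Let $\tilde E$ consist of the far terms of $E$ and, for each near sample, either nothing or a term $\frac12(F_P(w,x_i)-y_i)^2$ with any $P$. On $V$, the Hessian of a far term moves by $\lesssim\delta\log M$, and the Hessian of a near term has norm $\lesssim\log M$. Therefore, for every such $\tilde E$,
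$$\|\nabla^2\tilde E(w)-MH\|\lesssim M^{2/3}\qquad(w\in V).\tag{6}$$

**Proof of (b).** Write $E=E_{\rm far}+E_{\rm near}$. Let $\tilde w$ be a minimizer of $E_{\rm far}$ on $V$, chosen as a function of the far samples. By (6),
$$E_{\rm far}(w)-E_{\rm far}(\tilde w)\ge M|w-\tilde w|^2/(4\Lambda)\qquad(w\in V).$$
By (5), the expected oscillation of $E_{\rm near}$ on $V$ is $\lesssim M\delta^3+\delta\sqrt{M\delta}\lesssim M^{-1/10}$. So it is likely that this oscillation is at most $M^{-1/20}$, and then $|\hat w-\tilde w|\lesssim M^{-21/40}$.

A sample pinned at two nodes is near, and two of its pre-activations at $\tilde w$ have size $\lesssim M^{-21/40}$. Deleting a near sample does not change $\tilde w$, and the value of $\tilde w$ computed without sample $i$ is independent of $x_i$. By (R2), the probability that such a sample exists is $\lesssim M\cdot M^{-21/20}$.

Now fix distinct indices $i$, nodes $\nu_i$ and sets $P_i$. By (R2), zero is a regular value of $(w,(x_i))\mapsto(u_{\nu_i,P_i}(w,x_i))_i$. By parametric transversality, for almost all inputs it is a regular value in $w$ alone. There are finitely many choices, so the normals are almost surely independent.

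**Proof of (c).** Form $\tilde E$ with the sets $P(\hat w,x_i)$. For a pinned sample $i$, let $u_i$ be its virtual polynomial and $n_i$ its normal. Let $h_i$ be the value at $\hat w$ of its factor in (1), and put $r_i=F_{\hat w}(x_i)-y_i$.

By (b), the equations $u_i=0$ define a manifold near $\hat w$ with tangent space $T$. On it, $E=\tilde E$. Minimality gives
$$\nabla\tilde E(\hat w)\cdot e+\sum_ir_ih_i\,(n_i\cdot e)_+\ge0\qquad(e\in\mathbb R^N).$$
Taking $e\in T$ shows that $\nabla\tilde E(\hat w)=-\sum_i\lambda_in_i$ for some numbers $\lambda_i$. Taking vectors dual to the $n_i$, with both signs, shows that $0\le\lambda_i\le r_ih_i\lesssim\log M$.

For a curve $\gamma$ in the manifold with velocity $e$, we have
$$(E\circ\gamma)''(0)=e^\top\Bigl(\nabla^2\tilde E+\sum_i\lambda_i\nabla^2u_i\Bigr)e .$$
The sum has at most $N$ terms. Now (6) and (R3) give (c).

**Proof of (d).** By (R4), the span of the polynomials $F_P(\cdot,x)$, $P\in\mathcal P$, has Euclidean coordinates in which $\mathbb E f_xf_x^\top=I$ and $|F_P(\cdot,x)|^2\le\Lambda$. Put $\Gamma=\sum_{i\text{ far}}f_{x_i}f_{x_i}^\top$. Near inputs contribute at most $\Lambda^4\delta$ in norm to $\mathbb E f_xf_x^\top$. By Chebyshev's inequality, it is likely that $\Gamma\succeq MI/2$ and $|\sum_{i\text{ far}}\varepsilon_if_{x_i}|\le M^{3/4}$.

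Set $\tau_P(x)_i=f_{x_i}^\top\Gamma^{-1}F_P(\cdot,x)$ for far $i$, and zero otherwise. This vector has the three stated properties. ∎

### A.3 Proof of Theorem 2.4

Fix inputs $x_1,\dots,x_M$ for which (4) and $\Gamma\succeq MI/2$ hold. Write $E_y$ for the loss with label vector $y\in\mathbb R^M$, and $D(y)$ for the Gaussian density of $y$.

The minimizer $W(y)$ of $E_y$ on $V$ is almost everywhere unique, and it is semi-algebraic in $y$. Hence it is unique and smooth on an open set $Y$ of full measure. Let $Y_k\subset Y$ consist of the labels for which Lemma A.1 holds and $K\le k$. On $Y_k$, we have $W=\hat w$.

Let $\mathcal E$ be the following event for $M+1$ samples: the minimizer on $V$ is unique, it has $K\le k+1$, and it pins the last sample at a node of $\mathcal S$. We bound the conditional probability of $\mathcal E$ from below.

**Step 1: one piece of a boundary.** Fix $\nu\in\mathcal S$ and a set $P$ not containing $\nu$. Put $u=u_{\nu,P}$ and $h=h_{\nu,P}$. Let $O$ be the open set of interior inputs $x$ such that, for all $\nu'\ne\nu$, we have $|z_{\nu'}(w^*,x)|>\Lambda\delta$, with positive sign exactly when $\nu'\in P$. Then
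$$F_w(x)=F_P(w,x)+h(w)\,u(w,x)_+\qquad(w\in V,\ x\in O).$$

We keep the pair $(\nu,P)$ only if $|h(w^*)|>\Lambda\delta$ and $\mu_{\nu,w}(O)>0$ for some $w\in V$. Then $h$ has constant sign on $V$, and both $P$ and $P\cup\{\nu\}$ lie in $\mathcal P$. By (3) and (R1), restricting the integrals that define $R$ to the retained sets $O$ changes $R$ by $\lesssim\delta$ when $\hat w\in V$.

**Step 2: insertion.** Let $x\in O$ and $0<\alpha<1$. Let $r$ have the sign of $h$, with $0<|r|<\sigma\log M$. Put
$$F^\alpha=F_P+\alpha hu,\qquad\tau=(1-\alpha)\tau_P(x)+\alpha\tau_{P\cup\{\nu\}}(x),\qquad y'=y-r\tau .$$
On $V$, we have
$$E_{y'}(w)=E_y(w)+rF^\alpha(w,x)+\text{const},\qquad rF_w(x)\ge rF^\alpha(w,x).\tag{7}$$
The inequality is an equality where $u(w,x)=0$.

For $y'\in Y$, put $\Omega(y,x,r,\alpha)=u(W(y'),x)$. Let $\mathcal Z$ be the set where $y'\in Y_k$ and $\Omega=0$. Let $Z$ be its projection to the variables $(y,x,r)$.

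At a point of $\mathcal Z$, (7) shows that $w_0=W(y')$ is the unique minimizer of $E_y(w)+rF_w(x)$ on $V$. Give $x$ the label $y_{M+1}=F_{w_0}(x)-r$. Its loss is
$$\tfrac12r^2+r\bigl(F_w(x)-F_{w_0}(x)\bigr)+\tfrac12\bigl(F_w(x)-F_{w_0}(x)\bigr)^2 .$$
Hence $w_0$ is also the unique minimizer on $V$ for the labels $(y,y_{M+1})$. It has exactly one new pinned pair, namely $(M+1,\nu)$. So $\mathcal E$ occurs.

For fixed $(y,x)$, the value of $F_w(x)$ at the minimizer of $E_y(w)+rF_w(x)$ is nonincreasing in $r$. Thus the map $r\mapsto y_{M+1}$ on the section of $Z$ does not decrease distances, and so it does not decrease Lebesgue measure. Also, $|y_{M+1}-F_{w^*}(x)|\le|r|+\Lambda\delta$. Therefore this piece contributes to the probability of $\mathcal E$ at least
$$\int_Z\psi\;dy\,\mathbb P(dx)\,dr,\qquad\psi=D(y)\,\varphi_\sigma(|r|+\Lambda\delta),\tag{8}$$
where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. Different pairs $(\nu,P)$ give disjoint events.

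**Step 3: the Jacobian.** The function $g(\alpha)=\min_V(E_y+rF^\alpha)$ is concave. Where $y'\in Y$, the envelope theorem gives $g'(\alpha)=r\,h(W(y'))\,\Omega$. On $\mathcal Z$, we therefore have $g'=0$ and $g''=rh\,\partial_\alpha\Omega$. If $\partial_\alpha\Omega\ne0$ at such a point, then $\alpha$ is the unique maximizer of $g$. So each $(y,x,r)$ has at most one such $\alpha$.

At a point of $\mathcal Z$, let $T$ be the space belonging to the labels $y'$, and put $n=\nabla_wu(w_0,x)$. Take $e\in T$ and the curve $\gamma$ of Lemma A.1(c). Use $\gamma(t)$ as a competitor in the minimum that defines $g(\alpha+t)$. Expanding to second order in $t$ gives
$$g''(\alpha)\le(1+M^{-1/4})M\,e^\top He+2rh\,(n\cdot e).$$
Minimizing over $e\in T$, we obtain
$$|\partial_\alpha\Omega|\ge\frac{|rh|\;n^\top G_Tn}{(1+M^{-1/4})M}.\tag{9}$$

**Step 4: change of variables.** By (R2), the $x$-gradient of $\Omega$ at fixed $y'$ is nonzero on $\mathcal Z$. So $\mathcal Z$ lies in a smooth hypersurface. Let $\omega$ be its surface measure, multiplied by the input density and divided by $|\nabla\Omega|$. The projection along $\alpha$ has Jacobian $|\partial_\alpha\Omega|/|\nabla\Omega|$. By the area formula and Step 3, (8) is at least
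$$\int_{\mathcal Z}\psi\,|\partial_\alpha\Omega|\,d\omega .$$

The measure $\omega$ is the quotient of the volume form $dy\,\mathbb P(dx)\,dr\,d\alpha$ by $d\Omega$. The substitution $y\mapsto y'$ preserves this volume form. In the new coordinates,
$$d\omega=\mu_{\nu,W(y')}(dx)\,dy'\,dr\,d\alpha .$$
Let $\varepsilon'$ be the noise vector of $y'\in Y_k$. By Lemma A.1(d), the ratio
$$\frac{D(y)}{D(y')}=\exp\Bigl(-\frac{r\,\tau\cdot\varepsilon'}\sigma-\frac{r^2|\tau|^2}{2\sigma^2}\Bigr)$$
differs from one by a small quantity. Similarly, $\int_0^{\sigma\log M}r\,\varphi_\sigma(r+\Lambda\delta)\,dr$ differs from $\sigma/\sqrt{2\pi}$ by a small quantity.

Insert (9), integrate over $r$, $\alpha$ and $x$, and sum over $(\nu,P)$. Since $R\lesssim1$, we get
$$M\,\mathbb P(\mathcal E\mid x_1,\dots,x_M)\ge\int_{Y_k}R\,D(y')\,dy'-\text{small}.$$
Averaging over the inputs and using Lemma A.1 gives
$$M\,\mathbb P(\mathcal E)\ge\mathbb E_M[R\,\mathbf 1\{K\le k\}]-\text{small}.$$

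On the other hand, when $K\le k+1$, at most $k+1$ samples are pinned at nodes of $\mathcal S$. It is likely that the minimizers on $V$ and on $U$ agree. By exchangeability,
$$(M+1)\,\mathbb P(\mathcal E)\le(k+1)\,\mathbb P_{M+1}(K\le k+1)+\text{small}.$$
The last two inequalities prove the theorem. ∎

### A.4 Proof of Theorem 2.5, Corollary 2.6 and Theorem 2.7

We begin with an elementary estimate. Let $\beta>0$ and $p=\beta/(1+\beta)$. Put $k=\lfloor p(\ell+1)-1-s\rfloor$ and $k'=\lfloor p(\ell+1)\rfloor\le\ell$. We may assume $k\ge0$, since otherwise the tail events in question are empty.

The derivative of $\log\frac t{1-t}$ is at least $4$. Hence, for $k\le i<k'$,
$$\theta_i:=\frac{i+1}{\beta(\ell-i)}\le\exp\Bigl(-4\Bigl(p-\frac{i+1}{\ell+1}\Bigr)\Bigr)\le1 .$$
The sum of the numbers $p(\ell+1)-(i+1)$ over this range is at least $s^2/2$. Therefore
$$\prod_{i=k}^{k'-1}\theta_i\le e^{-2s^2/(\ell+1)}.\tag{10}$$

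**Theorem 2.5.** Let $\mathcal S$ contain all hidden nodes. By Lemma A.1(b), with probability tending to one, the number of pinned pairs equals the number of pinned samples and is at most $N$.

As $w\to w^*$, we have $\sum_\nu B_\nu(w)\succeq B-o(1)I$. To see this, insert into $B_\nu(w)$ a continuous cutoff with compact support in the interior of $\mathbb X$, away from the zeros of the other pre-activations at $w^*$. The resulting integral is continuous at $w^*$ by the implicit function theorem. Then let the cutoff increase to one.

By Lemma A.1(a), $\hat w\to w^*$ in probability. If $K\le i<\ell$, the projection $\Pi$ has rank at least $N-i$, so
$$\operatorname{tr}(BG_T)\ge\sum_{l>i}\beta_l\ge(\ell-i)\beta_\ell .$$
Put $A_i=\limsup_M\mathbb P_M(K\le i)$. Theorem 2.4 gives $A_i\le\theta_iA_{i+1}$ with $\beta=\beta_\ell$. The first bound follows from (10). The second is the case $i=\ell-1$. ∎

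**Corollary 2.6.** The first claim holds because $z_\nu$ is $\Lambda$-Lipschitz in $w$. The second follows from (R2) and a union bound over the nodes. ∎

**Theorem 2.7.** Take $\Lambda=(N/\kappa)^4$ and $\mathcal S=\{j\}$. Let $T_j\subset\mathbb R^{d+1}$ be the orthogonal complement of the $\bar x_i$ pinned at $j$, and let $\Pi_j$ be the projection onto it. Placed in the $j$-th block, $T_j$ is contained in $T$. On this block, $e^\top He\le\mathbb E(e\cdot\bar x)^2=|e|^2$. Hence
$$R\ge\frac\sigma{\sqrt{2\pi}}\int|\Pi_j\bar x|^2\,d\mu_{j,\hat w}.$$

Put $e_0=\hat w_j/|\hat w_j|$ and $t=-\hat b_j/|\hat w_j|$. By (2), $|t|\le1$. The measure $\mu_{j,\hat w}$ is uniform on the section $e_0\cdot x=t$. Its mass is
$$\frac1{|\hat w_j|}\cdot\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\Bigl(1-\frac{t^2}d\Bigr)^{(d-3)/2}\ge\frac{e^{-1/2}}{|\hat w_j|}\sqrt{\frac{d-2}{2\pi d}}\ge\frac{0.17}{|\hat w_j|},$$
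where we used log-convexity of the gamma function.

On the section, the second moment matrix of $\bar x$ has eigenvalue $1+t^2$ in the direction $(te_0,1)$. It has eigenvalue $(d-t^2)/(d-1)$ on $e_0^\perp\times\{0\}$. So it dominates the projection onto $(\hat w_j,\hat b_j)^\perp$, and the mean of $|\Pi_j\bar x|^2$ is at least $\dim T_j-1\ge d-K$. With (2), this gives
$$R\ge\beta\,(d-K),\qquad\beta=\frac\sigma{20|w_j^*|}.$$

Since $1/\beta\lesssim1$, Theorem 2.4 gives, with $\ell=d$,
$$\mathbb P_M(K\le i)\le\theta_i\,\mathbb P_{M+1}(K\le i+1)+\text{small}.$$
Iterate from $i=k$ to $k'-1$. The errors are not amplified, because $\theta_i\le1$. Now use (10), a union bound over $j$, and Lemma A.1(a),(b). ∎

### A.5 Proof of Theorem 2.8

The form $\Phi_{v_iv_i^\top}=d(w\cdot v_i)^2-b^2|v_i|^2$ vanishes on $L$. This proves one direction.

For the converse, recall that square roots of positive integers with distinct squarefree parts are linearly independent over $\mathbb Q$ [2]. By the hypothesis, the numbers $|v_i|$ are independent. So are the numbers $1$ and $|v_i||v_l|$, $i<l$.

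Extend $v_1,\dots,v_k$ to a basis $v_1,\dots,v_d$ of $\mathbb Q^d$. Write $Q=\sum_{i,l}c_{il}v_iv_l^\top$ with rational $c_{il}=c_{li}$, and put $t_i=\sqrt d\,w\cdot v_i$. On $L$, the variables $b,t_{k+1},\dots,t_d$ are free coordinates, and $t_i=-b|v_i|$ for $i\le k$. We have
$$\Phi_Q=\sum_{i,l}c_{il}\,(t_it_l-b^2\,v_i\cdot v_l).$$
Suppose that this vanishes on $L$, and compare coefficients.

- The coefficient of $t_it_l$, for $i,l>k$, gives $c_{il}=0$.
- The coefficient of $bt_l$, for $l>k$, gives $\sum_{i\le k}c_{il}|v_i|=0$. So these $c_{il}$ vanish.
- The coefficient of $b^2$ then gives $\sum_{i<l\le k}c_{il}(|v_i||v_l|-v_i\cdot v_l)=0$. So these $c_{il}$ vanish too.

Only the $c_{ii}$ with $i\le k$ remain. ∎

### A.6 Proof of Theorem 1.1

We may assume $M\ge N$, since otherwise the probability bound is vacuous.

**Step 1: rounding.** For nonzero $\xi_i\in\mathbb R^d$, put $x_i=\sqrt d\,\xi_i/|\xi_i|$ and $y_i=F_{w^*}(x_i)+\sigma\varepsilon_i$. Let $\mathcal A$ be the set of $(\xi_i,\varepsilon_i)_i$ for which all $\xi_i\ne0$ and the conclusions of Theorem 2.7 hold. That theorem bounds the Gaussian probability of $\mathcal A$.

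We use two standard bounds for $S\ge2$ real polynomials of bounded degree [1, Chapters 7 and 14].

- In $n$ variables, they have at most $O(S)^n$ sign patterns.
- A subset of $\mathbb R$ defined from their signs, with two quantifier blocks of at most $n$ variables each, is a union of at most $S^{O(n^2)}$ points and intervals.

Fix all variables except one coordinate $t$ of one $\xi_i$. Introduce $\zeta>0$ with $\zeta^2|\xi_i|^2=d$. The student's and teacher's pre-activations are polynomials of bounded degree in $(w,\zeta,t)$, so they have $M^{O(N)}$ sign patterns. On each pattern, $E$ is a polynomial of bounded degree.

Membership in $\mathcal A$ says that there is a pair $(w,\zeta)$ such that $w$ is interior to $U$, has the required pinned samples, and satisfies $E(w')>E(w)$ for all other $w'\in U$. This formula has two quantifier blocks. So the section of $\mathcal A$ has at most $M^{O(N^3)}$ boundary points.

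Round the $Md$ coordinates to $q^{-1}\mathbb Z$ one at a time. A step changes membership only if the current coordinate lies within $1/(2q)$ of a boundary point. That coordinate is standard Gaussian and independent of the others. The total probability of a change is therefore at most $M^{O(N^3)}/q\le1/M$, if $C$ is large. Hence Theorem 2.7 also holds for the records $v_i$.

**Step 2: arithmetic conditions.** Each coordinate of a record takes any given value with probability at most $1/q$. By the Schwartz–Zippel argument, any $d$ given records are dependent with probability at most $d/q$. Since $\mathbb E|v|^2\le4dq^2$, we also have $\mathbb P(|v|>q^{9/8})\le4dq^{-1/4}$.

Fix a positive integer $A$. At most $q^{9/8}$ positive integers $n\le q^{9/4}$ make $An$ a square. By the divisor bound, a nonnegative integer at most $q^{9/4}$ has $O(q^{9/32})$ representations as a sum of two squares. Conditioning on all but two coordinates gives $\mathbb P(|v|^2=n)=O(q^{9/32-2})$. So $A|v|^2$ is a square with probability $O(dq^{-1/4})$.

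By union bounds, the following hold with probability at least $1-1/M$:

- all records have norm at most $q^{9/8}$;
- any $d$ records are linearly independent;
- no product of two or four of the $|v_i|^2$, with distinct indices, is a square.

On this event, at most $d$ records are pinned at any node $j$. Otherwise they would satisfy a nontrivial rational relation $\sum_ic_iv_i=0$, which gives $\hat b_j\sum_ic_i|v_i|=0$. Then $\hat b_j=0$ by [2]. So $\hat w_j$ would be orthogonal to $d$ independent records, contradicting (2). Thus the records pinned at each node satisfy the hypotheses of Theorem 2.8.

**Step 3: no accidental relations.** Condition on the inputs. The hyperplanes $z_j(w,x_i)=0$ divide $\mathbb R^N$ into finitely many relatively open cones. The span of a cone is a product $\prod_jL_j$, where $L_j$ is cut out by the records pinned at $j$. On the cone, the prediction vector is $Jw$ for a linear map $J$ defined on this span.

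Suppose that $\hat w$ lies in the cone, is unique, and is interior to $U$. Then $J$ is injective and $\hat w=J^+y$. For injective $J$, the vector $J^+y$ has a density on $\prod_jL_j$. So a polynomial that is not identically zero there almost surely does not vanish at $J^+y$.

Apply this to $b_j$ and to the countably many forms $\Phi_Q(w_j,b_j)$ with rational $Q$, for every cone and every $j$. By Theorem 2.8, almost surely on the events of Steps 1 and 2, we have $\hat b_j\ne0$ and
$$\{Q\text{ rational symmetric}:\Phi_Q(\hat w_j,\hat b_j)=0\}=\operatorname{span}_{\mathbb Q}\{v_iv_i^\top:i\text{ is pinned at }j\}.\tag{11}$$

**Step 4: correctness of the algorithm.** Let $k$ records be pinned at $j$. The space (11) has dimension $k$, and it has an integer basis with norms at most $q^{9/4}$. So the first step of the algorithm finds a basis of it. The reduced echelon basis has bit length $\mathrm{poly}(d,\log q)$.

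We have $Q(t)=\sum_i\pi_i(t)\,v_iv_i^\top$, where the $\pi_i$ are linearly independent rational polynomials of degree less than $k$. Counting roots, some $t_0\le k^3$ makes all $\pi_i(t_0)$ nonzero. Similarly, some $t_1\le k^3$ makes the ratios $\pi_i(t_1)/\pi_i(t_0)$ distinct. Since the $v_i$ are independent,
$$Q(t_1)Q(t_0)^+v_i=\frac{\pi_i(t_1)}{\pi_i(t_0)}\,v_i .$$
The eigenvalues are rational, so polynomial factorization [12] and linear algebra find the lines $\mathbb Qv_i$ in polynomial time. The equation $\hat w_j\cdot x_i=-\hat b_j\ne0$ determines the sign.

The algorithm therefore outputs exactly the pinned inputs. By Step 1, the inputs obtained from different nodes are distinct, and their number satisfies the stated bound. ∎

### A.7 Proof of Proposition 1.2

Suppose that $F_w=F_{w^*}$ on the sphere. The teacher is nonsmooth along $m$ distinct hyperplane sections, so these are the sections of the student's $m$ nodes. Compare the jumps of the normal derivative across them. After a permutation that preserves the signs $a_j$, we get $(w_j,b_j)=\pm(w_j^*,b_j^*)$.

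Since $(-z)_+=z_+-z$, the set $I$ of nodes with a minus sign satisfies $\sum_{j\in I}a_j(w_j^*,b_j^*)=0$. By the hypothesis, $I$ is empty.

As $M,q\to\infty$, the function $E/M$ converges in probability, uniformly on the compact set, to
$$\tfrac12\,\mathbb E(F_w-F_{w^*})^2+\tfrac12\sigma^2 ,$$
with $x$ uniform on the sphere. We have just shown that the minimizers of this limit are permutations of $w^*$. Hence, with probability tending to one, every global minimizer has a permutation in $U$. That permutation has the same loss, so it minimizes $E$ on $U$. ∎
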